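\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A dimension-free criterion for the detectability of jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when an infinitely divisible signal, such as the jump part of a L\'evy process under an arbitrary linear observation scheme, can be detected in Gaussian noise. Up to universal constants, the total variation distance between the hypotheses equals the $L^1$-norm, capped at one, of an explicit score which is linear in the characteristic triplet. This holds in every dimension and for every triplet. The same norm, taken modulo drift, decides whether the hypotheses separate completely, and for symmetric signals the score test is consistent whenever any test is. As an application we obtain an explicit necessary and sufficient condition for detecting jumps from noisy equidistant observations with unknown volatility and drift, at every sampling frequency and every noise level.
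\end{abstract}

\section{Introduction}

Whether a process has jumps is among the first questions in its statistical analysis. Many tests are available, based on power variations \cite{BNS,AJ}, on their pre-averaged versions \cite{AJL}, on extreme increments \cite{LM} or on combinations of these \cite{MF}. Much less is known about which jumps can be detected at all. Rei{\ss} \cite[Section 3.1]{Reiss} finds the separation rate when the jump measure is quantified by its fourth moment, and he stresses that the answer depends heavily on this choice. Our aim is to remove the choice by identifying the functional of the jump measure that governs detectability.

Suppose that finitely many linear functionals of a process with independent increments are observed, possibly with Gaussian errors. This covers irregular and asynchronous sampling, correlated noise, multivariate processes, deterministic time-varying characteristics and L\'evy-driven moving averages. If the Gaussian part of the data is non-degenerate, standardising it leads to
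\[ Y=Z+J_1\in\R^d,\qquad Z\sim\gamma=N(0,\mathrm{Id}), \]
where $(J_t)$ is a L\'evy process in $\R^d$ independent of $Z$. The dimension $d$ is the total number of observations, and $t$ multiplies the intensity of the signal. We write $(A,b,\nu)$ for the triplet of $J$ with truncation $x\mathbf 1_{|x|\le1}$, and we call $J$ symmetric if $b=0$ and $\nu$ is symmetric. With $e_x(z)=\exp(\ip xz-|x|^2/2)$, the \emph{score} of the triplet is
\begin{equation}\label{score}
S(z)=\ip bz+\tfrac12\big(\ip z{Az}-\tr A\big)+\int\big(e_x(z)-1-\ip xz\mathbf 1_{|x|\le1}\big)\,\nu(dx).
\end{equation}
Our main result, Theorem \ref{main}, shows that the law $P$ of $Y$ satisfies
\[ c\,\big(1\wedge\E|S(Z)|\big)\le\TV(P,\gamma)\le\tfrac12\E|S(Z)| \]
with a universal constant $c>0$. It also characterises when the distance tends to one. No independence between the coordinates is required, and no condition is placed on moments, sizes or activity of the jumps.

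The general theorem is the subject of Section 2. In Section 3 we apply it to the jump test of \cite{Reiss}, where volatility and drift are unknown, and we include the observation noise of Problem 2 in that paper. Earlier work and open questions are discussed at the end of each section.

We write $\TV(P,Q)=\sup_B|P(B)-Q(B)|$ and $Pf=\int f\,dP$. A test is a measurable function with values in $[0,1]$. Kullback--Leibler divergence is denoted by $\KL$, and $P\lhd Q$ means that a sequence $P$ is contiguous to a sequence $Q$. Throughout, $\xi$ is a standard normal variable with distribution function $\Phi$. The constants $c,C>0$ are universal and may change from line to line.

Here is a rough guide to the argument. The likelihood ratio of $P$ involves all configurations of jumps and is intractable. The score is its derivative at intensity zero and involves one jump at a time. Its variance, the Fisher information, is misleading: for $d=1$ and jumps $\pm a$ of intensity $\lambda$ it equals $\lambda^2(\cosh(a^2)-1)$, although $\TV(P,\gamma)\le\lambda$. That the $L^1$-norm gives an upper bound follows quickly from the semigroup property. The difficulty is to exclude that the law of $Z+J_t$ leaves $\gamma$ at high speed and then comes to rest nearby. We do so by exploiting that $S$ is \emph{convex}.

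\section{Testing for an infinitely divisible signal}

\subsection{Main result}

The function $S$ is finite, convex and $\gamma$-integrable with $\E S(Z)=0$. Changing the drift translates $P$ and adds a linear function to $S$. With $\gamma_a=N(a,\mathrm{Id})$ we therefore also consider
\[ \delta=\min_{a\in\R^d}\E|S(Z)-\ip aZ|,\qquad d_*=\inf_{a\in\R^d}\TV(P,\gamma_a). \]
If $J$ is symmetric, then $S$ is even and $\delta=\E|S(Z)|$.

\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that the following holds in every dimension and for every triplet, with $\theta=\E|S(Z)|$.
\begin{enumerate}
\item[(a)] $c(1\wedge\theta)\le\TV(P,\gamma)\le\theta/2$ and $c(1\wedge\delta)\le d_*\le\delta/2$.
\item[(b)] Every test $f$ satisfies $Pf\ge c\,e^{-C\theta^2}(\gamma f)^2$.
\item[(c)] $c\,e^{-C\delta^2}\le1-d_*\le C\delta^{-c}$.
\item[(d)] If $J$ is symmetric and $\theta,\kappa>0$, the test that rejects for $S(Y)>\kappa\theta$ has level at most $1/\kappa$ and error of the second kind at most $Ce^{\kappa}\theta^{-c}$.
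\end{enumerate}
\end{theorem}

\subsection{Convex functions of a Gaussian vector}

We use three classical results.
\begin{itemize}
\item Pr\'ekopa's theorem \cite{Prekopa}: marginals of log-concave functions are log-concave.
\item Ehrhard's inequality \cite{Ehrhard}: for convex $F:\R^d\to\R$ the function $G(t)=\Phi^{-1}(\gamma(F\le t))$ is concave. Hence $F(Z)$ has the law of $\psi(\xi)$, where the generalised inverse $\psi$ of $G$ is convex and non-decreasing.
\item Kanter's inequality \cite{Kanter}, see \cite[Corollary 1.3 and (11)]{MR}: for independent symmetric random vectors $X_j$, any seminorm and $r>0$,
\[ \PP\Big(\Big\|\sum_jX_j\Big\|<r\Big)\le\Big(1+\sum_j\PP(\|X_j\|\ge r)\Big)^{-1/2}. \]
\end{itemize}
Part (i) of the next lemma is a form of the small deviation inequality of Paouris and Valettas \cite{PV}.

\begin{lemma}\label{convex}
Let $F:\R^d\to\R$ be convex with $\E F(Z)=0$ and $\theta=\E|F(Z)|>0$. Then
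\[ \text{(i) }\E e^{cF_-(Z)^2/\theta^2}\le2,\qquad
\text{(ii) }\gamma(F\le-\theta/4)\ge\tfrac1{288},\qquad
\text{(iii) }\gamma(|F|\le\varepsilon\theta)\le C\varepsilon\ \text{ for }\varepsilon\ge0. \]
\end{lemma}

\begin{proof}
Assume $\theta=1$, so that $\E F_+=\E F_-=1/2$. Monotonicity gives $\psi(0)\ge-1$ and $\psi(1)\le1/(2\Phi(-1))\le4$. By convexity $\psi(\xi)_-\le1+5\xi_-$. This proves (i) and $\E F_-^2\le18$. Then (ii) follows from $\frac12\le\frac14+(18\,\gamma(F_-\ge\frac14))^{1/2}$.

By (ii), $G(-1/4)\ge-3$, and $G<\infty$ because $F$ is unbounded above. Concavity yields $G'(t)\le8(G(t)+3)$ for $|t|\le1/8$. On this interval $F(Z)$ thus has the density $\Phi'(G)G'\le C$, which proves (iii).
\end{proof}

The entropy inequality $Qf\le\KL(Q|\gamma)+\log\gamma(e^f)$ and (i) give, for every probability measure $Q$,
\begin{equation}\label{entropy}
-QF\le\theta\,\big(\KL(Q|\gamma)+C\big).
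\end{equation}

Next we show that a Gaussian mixture which overlaps with $\gamma$ charges every set of substantial Gaussian measure.

\begin{lemma}\label{mixture}
Let $\mu$ be any probability measure on $\R^d$ and $\eta=1-\TV(\gamma*\mu,\gamma)$. Then $(\gamma*\mu)f\ge c\,(\eta\,\gamma f)^C$ for every test $f$.
\end{lemma}

\begin{proof}
The likelihood ratio $L=\int e_x\,\mu(dx)$ is log-convex, so $\log L(Z)$ has the law of $\psi(\xi)$ as above. Put $R=1+\sqrt{2\log(1/\eta)}$. From $\eta=\gamma(L\wedge1)$ we get $\gamma(L\ge\eta/2)\ge\eta/2>\Phi(-R)$, whence $\psi(R)\ge\log(\eta/2)\ge-R^2$. From $\gamma L=1$ we get $\psi(2R)\le-\log\Phi(-2R)\le CR^2$. By convexity $\psi(-r)\ge-CR(R+r)$ for $r\ge0$. For $q=\gamma f>0$ and $r=\sqrt{2\log(1/q)}$ we have $\Phi(-r)\le q/2$. Therefore $\gamma(fL)\ge\frac q2e^{\psi(-r)}\ge c(\eta q)^C$.
\end{proof}

The inequality in the last lemma is a special case of Harg\'e's inequality \cite{Harge}.

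\begin{lemma}\label{centred}
For every convex $F:\R^d\to\R$ there is $a\in\R^d$ such that the probability measure proportional to $e^{-F+\ip a\cdot}\gamma$ is centred. If $W$ is centred with a density of this form, then for the score $S$ of any triplet, $S(W)$ is integrable and
\begin{equation}\label{deficit}
-\E S(W)=\tfrac12\tr\big(A(\mathrm{Id}-\Cov W)\big)+\int\big(1-\E e_x(W)\big)\,\nu(dx)\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Since $F$ has an affine minorant, $a\mapsto\gamma(e^{-F+\ip a\cdot})$ is finite and smooth. It is coercive, and its minimiser has the required property.

If $W$ has the $\gamma$-density $q$, then $x\mapsto\E e_x(W)=\E q(Z+x)$ is log-concave by Pr\'ekopa's theorem. Its gradient at zero is $\E W=0$, so it is maximal there. This gives $\E e_x(W)\le1$ and $\Cov W\le\mathrm{Id}$. The integrand in \eqref{score} is at least $-(|x|^2\wedge1)$, and Tonelli's theorem yields \eqref{deficit}.
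\end{proof}

\subsection{Power of the score test}

The following proposition is the core of the paper.

\begin{proposition}\label{power}
If $J$ is symmetric and $\E|S(Z)|=1$, then $\E e^{-S(Z+J_t)}\le Ct^{-1/19}$ for all $t>0$.
\end{proposition}

\begin{proof}
As $S$ is even and convex, $e^{-S}$ is bounded, even and log-concave. Hence $u(y)=\E e^{-S(Z+y)}$ is positive, smooth, even and log-concave, and thus maximal at zero. The same applies to $2S$. By Lemma \ref{convex}(i),
\begin{equation}\label{ubound}
u(y)\le u(0)\in[1,C],\qquad\E e^{-2S(Z+y)}\le C.
\end{equation}
The function $V=\log(u(0)/u)\ge0$ is even and convex. Fix $\eta\in(0,1)$ and put $M=\log(u(0)/\eta)$ and $\mathcal K=\{u\ge\eta\}=\{V\le M\}$. We show that $V(J_t)$ has a drift of order at least $\eta^{16}$ on $\mathcal K$.

\emph{Step 1: a lower bound for the drift.} Fix $y\in\mathcal K$. Let $Q(dz)=u(y)^{-1}e^{-S(z+y)}\gamma(dz)$, let $m$ be its mean and let $W+m\sim Q$. Differentiating and shifting the Gaussian density gives
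\[ \nabla^2V(y)=\mathrm{Id}-\Cov W,\qquad\E e_x(W)=e^{-\ip xm}\,u(y+x)/u(y). \]
Write $V^{[x]}(y)=\frac12(V(y+x)+V(y-x))-V(y)\ge0$. The geometric mean of $\E e_x(W)$ and $\E e_{-x}(W)$ equals $\exp(-V^{[x]}(y))$. Since $\nu$ is symmetric, \eqref{deficit} yields
\begin{equation}\label{beta}
0\le\beta:=-\E S(W)\le\tfrac12\tr\big(A\nabla^2V(y)\big)+\int\big(1\wedge V^{[x]}(y)\big)\,\nu(dx).
\end{equation}

\emph{Step 2: $\beta\ge c\eta^{16}$.} We may assume $\beta\le1$. Put $a=y+m$, and let $\chi(x)$ equal $1$, $\frac12$ or $0$ according as $\ip xa$ is positive, zero or negative. The score $S_1$ of the triplet $(A/2,0,\chi\nu)$ satisfies
\begin{equation}\label{half}
S_1(z)+S_1(-z)=S(z).
\end{equation}
Because $e_x(w+a)=e^{\ip xa}e_x(w)$ and $e^{\ip xa}\ge\chi(x)$, the function $S(\cdot+a)-S_1$ is convex. The law $Q_1$ of $W$ has a $\gamma$-density proportional to $e^{-S(w+a)-\ip mw}$. It can therefore be written as $e^{-S_1-R}\gamma$ with $R$ convex.

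Choose $a'$ such that the probability measure $Q_0\propto e^{-R+\ip{a'}\cdot}\gamma$ is centred. Then $\log(dQ_1/dQ_0)=c_0-F$ with $F=S_1+\ip{a'}\cdot$ and a constant $c_0$. Lemma \ref{centred}, applied to the scores $S_1$ and $S_1(-\,\cdot)$, and \eqref{half} give $Q_0F\le0$ and $-\beta\le Q_1F\le0$. Consequently
\[ \KL(Q_1|Q_0)+\KL(Q_0|Q_1)=Q_0F-Q_1F\le\beta. \]
In particular $c_0-Q_1F\in[0,\beta]$, so that $|c_0|\le\beta$. By Pinsker's inequality
\[ Q_1|c_0-F|\le\KL(Q_1|Q_0)+2\TV(Q_1,Q_0)\le\beta+\sqrt{2\beta}. \]
Hence $Q_1|F|\le4\sqrt\beta$, and $B=\{|F|\le8\sqrt\beta\}$ satisfies $Q_1(B)\ge1/2$.

On the other hand, $F$ is convex with $\E F(Z)=0$, and $\E|F(Z)|\ge1/2$ by \eqref{half}. Lemma \ref{convex}(iii) gives $\gamma(B)\le C\sqrt\beta$. By \eqref{ubound}, $\Gamma=\|dQ/d\gamma\|_{L^2(\gamma)}\le C/\eta$, and $|m|^2/2\le\KL(Q|\gamma)\le2\log\Gamma$. Two applications of the Cauchy--Schwarz inequality give
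\[ \tfrac12\le Q(B+m)\le\Gamma\,\gamma(B+m)^{1/2}\le\Gamma e^{|m|^2/4}\gamma(B)^{1/4}\le C\eta^{-2}\beta^{1/8}, \]
which is the claim.

\emph{Step 3: leaving $\mathcal K$.} Let $H=\vartheta(V)$, where $\vartheta$ is smooth, non-decreasing, equal to the identity on $[0,2M+2]$ and eventually equal to $2M+3$. The formula for $\nabla^2V$ holds for all $y$, so $0\le\nabla^2V\le\mathrm{Id}$ and $|\nabla V|^2\le2V$. Thus $H\in C_b^2$.

For $y\in\mathcal K$ we have $H^{[x]}(y)\ge1\wedge V^{[x]}(y)$. Indeed, $H^{[x]}(y)=V^{[x]}(y)$ if both values $V(y\pm x)$ are at most $2M+2$, and otherwise $H^{[x]}(y)\ge(M+1)-M$. By Steps 1 and 2 the generator of $J$ applied to $H$ satisfies
\[ \tfrac12\tr\big(A\nabla^2H(y)\big)+\int H^{[x]}(y)\,\nu(dx)\ge c\eta^{16},\qquad y\in\mathcal K. \]
By Dynkin's formula the exit time of $J$ from $\mathcal K$ has mean at most $r_0/2$, where $r_0=2(2M+3)/(c\eta^{16})$. So $J$ leaves $\mathcal K$ before time $r_0$ with probability at least $1/2$.

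The set $\mathcal K$ is the closed unit ball of a seminorm. L\'evy's maximal inequality gives $\PP(J_r\notin\mathcal K)\ge1/4$ for all $r\ge r_0$. For $t\ge r_0$ split $J_t$ into $k=\lfloor t/r_0\rfloor$ increments of equal length. Kanter's inequality, with radius decreasing to one, shows
\[ \PP(J_t\in\mathcal K)\le(1+k/4)^{-1/2}\le2\sqrt{r_0/t}, \]
and the last bound is trivial for $t<r_0$. Together with \eqref{ubound} this gives
\[ \E u(J_t)\le\eta+C\eta^{-8}\sqrt{\log(C/\eta)/t}. \]
For $t>1$ take $\eta=t^{-1/19}$. For $t\le1$ use \eqref{ubound}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $P_t$ be the law of $Z+J_t$. The Fourier transform of the signed measure $S\gamma$ is that of $\gamma$ multiplied by the characteristic exponent of $J$. Comparing Fourier transforms, we obtain for every test $f$
\begin{equation}\label{flux}
P_tf-\gamma f=\int_0^t\E\big[S(Z)f(Z+J_r)\big]\,dr.
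\end{equation}
Thus $\TV(P,\gamma)\le\E S_+(Z)=\theta/2$. Changing the drift gives $d_*\le\delta/2$.

\emph{Part (b).} Assume $\theta>0$ and $\gamma f>0$, and put $q(t)=P_tf>0$. By \eqref{flux}, $q'\ge-rq-\E(S_-(Z)-r)_+$ for every $r>0$ and almost all $t$. With $r=C\theta\sqrt{\log(e/q)}$, Lemma \ref{convex}(i) yields $q'\ge-C\theta q\sqrt{\log(e/q)}$. So $\sqrt{\log(e/q)}$ grows at rate at most $C\theta$, and (b) follows. Since $1-\TV(P,\gamma)=\inf_f(Pf+1-\gamma f)$, a change of drift gives the lower bound in (c).

\emph{Part (d).} The process $(J_{t/\theta})$ has the score $S/\theta$. Proposition \ref{power} at $t=\theta$ gives
\begin{equation}\label{laplace}
P(e^{-S/\theta})\le C\theta^{-1/19}.
\end{equation}
Both error bounds now follow from Markov's inequality.

\emph{Upper bound in (c).} Let $\delta>0$ and let $J'$ be an independent copy of $J$. The symmetric process $J-J'$ has the score $S^s(z)=S(z)+S(-z)$. We claim that
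\begin{equation}\label{symm}
c\,\delta\le\E|S^s(Z)|\le2\delta.
\end{equation}
The second inequality is clear. For the first we may assume $\delta=4\log(288e)$ by homogeneity. Choose $F=S-\ip a\cdot$ such that $Q\propto e^{-F}\gamma$ is centred. Since $\E|F(Z)|\ge\delta$, Lemma \ref{convex}(ii) gives $\gamma(e^{-F})\ge e$. With Lemma \ref{centred} for $S(-\,\cdot)$ we obtain
\[ -QS^s\ge-QS=-QF=\KL(Q|\gamma)+\log\gamma(e^{-F})\ge\KL(Q|\gamma)+1. \]
In particular $S^s\ne0$, and \eqref{entropy} for $S^s$ proves the claim.

Now fix any $a\in\R^d$. Let $\mu$ be the law of $J_1-a$, let $\check\mu$ be its reflection and put $\eta=1-\TV(P,\gamma_a)$. Both $\gamma*\mu$ and $\gamma*\check\mu$ have distance $1-\eta$ from $\gamma$. The set $B=\{S^s\le0\}$ satisfies $\gamma(B)\ge1/288$. Apply Lemma \ref{mixture} to $\mu$ with the test $z\mapsto\check\mu(B-z)$, and then to $\check\mu$ with the test $\mathbf 1_B$. This gives
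\[ (\gamma*\mu*\check\mu)(B)\ge c\big(\eta\,(\gamma*\check\mu)(B)\big)^C\ge c\,\eta^{C}. \]
By \eqref{laplace} for $J-J'$ and \eqref{symm}, the left-hand side is at most $C\delta^{-1/19}$. Hence $\eta\le C\delta^{-c}$.

\emph{Lower bounds in (a).} By (c) there is a universal $\delta_0$ such that $\delta\ge\delta_0$ implies $d_*\ge1/2$. For $\delta>0$ put $k=\lceil\delta_0/\delta\rceil$. The process $(J_{kt})$ has the score $kS$. As convolution contracts total variation, every $\mu$ as above satisfies
\[ \tfrac12\le\TV(\gamma*\mu^{*k},\gamma)\le k\TV(\gamma*\mu,\gamma). \]
Thus $d_*\ge c(1\wedge\delta)$. Finally, let $a$ attain the minimum defining $\delta$. Then $\theta\le\delta+|a|$ and
\[ c(1\wedge|a|)\le\TV(\gamma,\gamma_a)\le\TV(P,\gamma)+(1\wedge\delta)\le C\TV(P,\gamma). \]
Hence $1\wedge\theta\le C\TV(P,\gamma)$. \qed

\subsection{Discussion and extensions}

For a sequence of symmetric alternatives in arbitrary dimensions, the theorem says that all tests are asymptotically powerless if and only if $\theta_n\to0$, and that a consistent test exists if and only if $\theta_n\to\infty$. In the latter case the score test with $\kappa=\log\log\theta_n$ is consistent. Since the constants are dimension-free, infinitely many observations are covered too.

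\begin{corollary}
Let $Z$ be an i.i.d.\ standard normal sequence and $J$ an independent symmetric infinitely divisible sequence. Let $S_d$ be the score of the first $d$ coordinates. If $\sup_d\E|S_d|=\infty$, the laws of $Z$ and $Z+J$ are singular. Otherwise the law of $Z$ is absolutely continuous with respect to that of $Z+J$.
\end{corollary}

\begin{proof}
In the first case the total variation distance equals one by (c). In the second case (b) holds for all cylinder sets with one constant, and by approximation for all Borel sets.
\end{proof}

If a Poisson number of independent signals with a symmetric law $\mu$ is superposed, $t$ on average, then $S=t(d(\gamma*\mu)/d\gamma-1)$. The distance $\TV(P,\gamma)$ is therefore of exact order $1\wedge t\TV(\gamma*\mu,\gamma)$, whatever the structure of $\mu$.

Both types of decay in (c) occur. For $\nu=0$, $A=td^{-1/2}\mathrm{Id}$ and $d\to\infty$ the decay in $\delta$ is Gaussian. For $d=1$ and jumps $\pm a$ of intensity $\lambda$ with $a\to\infty$ we have $\delta\to2\lambda$, while the jumps cancel with probability of order $\lambda^{-1/2}$. In the upper bound $\delta$ cannot be replaced by $\theta$, as a large multiple of a compensated Poisson process shows.

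For $\nu=0$ and $b=0$, part (a) is the positive semi-definite case of the bound for Gaussian laws by Devroye, Mehrabian and Reddad \cite{DMR}. Random translations with independent coordinates are studied by Kitada and Sato \cite{KS}. Mariucci and Rei{\ss} \cite{MaRe} bound distances between one-dimensional marginals of L\'evy processes. We know of no earlier two-sided criterion for general L\'evy measures without a product structure.

Our test is tailored to the alternative. Since $\E|S(Z)|$ is convex in $\nu$, a minimax version is plausible.

\begin{problem}
Let $\mathcal V_n$ be convex classes of symmetric L\'evy measures on which $\E|S(Z)|\to\infty$ uniformly. Is there a test that is uniformly consistent over $\mathcal V_n$?
\end{problem}

\section{Testing for jumps under noise and unknown volatility}

\subsection{The detection criterion}

Let $X$ be a real L\'evy process with characteristic exponent $ibu-\frac{\sigma^2}2u^2+\int(e^{iux}-1-iux)\nu(dx)$. We observe the increments $D_1,\dots,D_n$ of
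\[ X_{k\Delta}+\tau\varepsilon_k,\qquad k=0,\dots,n, \]
where the $\varepsilon_k$ are i.i.d.\ standard normal and independent of $X$. The distance $\Delta>0$ and the noise level $\tau\ge0$ are known. They and the triplet may depend on $n$ in any way.

The hypothesis $H_0$ is $\nu=0$ with arbitrary volatility and drift. It consists of the laws $N(\mu'\mathbf 1,\Sigma_w)$ with $\mu'\in\R$ and $w\ge0$, where $\Sigma_w$ is tridiagonal with diagonal $w+2\tau^2$ and off-diagonal $-\tau^2$. The alternative $P$ is generated by a triplet with
\begin{equation}\label{share}
\sigma>0,\qquad\int x^2\,\nu(dx)\le K\sigma^2
\end{equation}
for a fixed $K$. The constants in $\lesssim$ and $\asymp$ depend only on $K$.

For $w>0$ put $h(w)=\sqrt{1+4\tau^2/w}$ and $s(w)=\sqrt{w\,h(w)}$. Let $v_0=\sigma^2\Delta$, and call a jump \emph{small} if its modulus is at most $s(v_0)$ and \emph{large} otherwise. Define
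\[ v=v_0+\Delta\int_{|x|\le s(v_0)}x^2\,\nu(dx),\qquad h=h(v),\qquad s=s(v),\qquad N=n/h. \]
Here $h$ is the number of observations needed to average out the noise, $s$ is the resulting resolution for jump sizes and $N$ is the effective sample size.

Let $\Pi_1$ and $\Pi_2$ be the images under $x\mapsto x/s$ of $\Delta\nu$ restricted to the small and to the large jumps. Put $k_j=\int y^j\,\Pi_1(dy)$ and
\[ \ell(z)=\int\cosh(yz)\,e^{-y^2/2}\,\Pi_2(dy),\qquad m(z)=1+\frac h{1+z^2}. \]
The information on the presence of jumps is
\begin{equation}\label{info}
I=nh\,(k_3^2+k_4^2)+I',\qquad I'=n\,\E\big[\ell(\xi)\,\big(1\wedge m(\xi)\ell(\xi)\big)\big].
\end{equation}

\begin{theorem}\label{levy}
Assume \eqref{share} and $N\to\infty$.
\begin{enumerate}
\item[(a)] There are tests whose level tends to zero uniformly over $H_0$ and whose power under $P$ tends to one if and only if $I\to\infty$.
\item[(b)] $\inf_{P'\in H_0}\TV(P,P')\to0$ holds if and only if $I\to0$.
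\end{enumerate}
\end{theorem}

We put $\bar k=|k_3|+k_4$ and $\lambda=\Pi_2(\R)=\E\ell(\xi)$, and we assume $N\ge1$. The function $s(\cdot)$ is increasing. By \eqref{share}, $h(w)\asymp h$ and $s(w)\asymp s$ for $w\in[v_0,v]$, and
\begin{equation}\label{second}
h\int y^2\,(\Pi_1+\Pi_2)(dy)\lesssim1,\qquad h\lambda\lesssim1.
\end{equation}
Write $P=P_1*L$, where $L$ is the law of the increments of the uncompensated large jumps. Under $P_1$ the increments have mean $\mu=\Delta b-s\int y\,\Pi_2(dy)$. We compare $P$ with $P_0=N(\mu\mathbf 1,\Sigma_v)\in H_0$.

\subsection{Evaluation of the score}

Let $(\xi_j)_{j\in\mathbb Z}$ be the stationary Gaussian Markov chain with covariance $\rho^{|j-l|}$, where $\rho=(h-1)/(h+1)$. Its precision operator is tridiagonal, with diagonal $\frac{1+\rho^2}{1-\rho^2}=\frac{v+2\tau^2}{s^2}$ and off-diagonal $-\frac\rho{1-\rho^2}=-\frac{\tau^2}{s^2}$. For $1\le j\le n$ write
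\[ \xi_j=\zeta_j+\omega_j,\qquad\omega_j=\E[\xi_j\,|\,\xi_0,\xi_{n+1}]. \]
Then $\zeta\sim N(0,s^2\Sigma_v^{-1})$ is independent of $\omega$. The coefficients of $\xi_0$ and $\xi_{n+1}$ in $\omega_j$ lie in $[0,\rho^j]$ and $[0,\rho^{n+1-j}]$, so that $\sum_j\Var(\omega_j)^{1/2}\le h$.

Under $P_0$ we identify $\zeta$ with $s\Sigma_v^{-1}(D-\mu\mathbf 1)$. A jump of size $sy$ in the $j$th interval then has the likelihood ratio
\begin{equation}\label{onejump}
\exp\big(y\zeta_j-\tfrac12y^2\Var\zeta_j\big)=\E[e_y(\xi_j)\,|\,\zeta].
\end{equation}

We shall use that, for square-integrable $F$,
\begin{equation}\label{variance}
\Var\Big(\sum_{j=1}^nF(\xi_j)\Big)\lesssim n\,\E[m(\xi)F(\xi)^2].
\end{equation}
To see this, expand $F=\sum_kF_kH_k$ in orthonormal Hermite polynomials. The variance is at most
\[ n\sum_{k\ge1}F_k^2\,\frac{1+\rho^k}{1-\rho^k}\le n\sum_{k\ge1}F_k^2\Big(1+\frac hk\Big). \]
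For $G=\sum_{k\ge1}F_kH_k/k$ the three-term recurrence gives $\E[(1+\xi^2)G^2]\lesssim\sum_{k\ge1}F_k^2/k=\E[FG]$. By the Cauchy--Schwarz inequality $\E[FG]\lesssim\E[F^2/(1+\xi^2)]$, and \eqref{variance} follows.

\begin{lemma}[Large jumps]\label{large}\leavevmode
\begin{enumerate}
\item[(i)] Both $\sqrt{nh}\,\lambda$ and $\TV(P_0*L,P_0)$ are $\lesssim\sqrt{I'}+I'$. If $I'=O(1)$, then $P_0\lhd P_0*L$.
\item[(ii)] If $nh\lambda^2=O(1)$ and $I'\to\infty$, then $\TV(P_0*L,P_0)\to1$.
\item[(iii)] If $nh\lambda^2\to0$ and $\TV(P_0*L,P_0)\to0$, then $I'\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $\lambda=\E\ell$ according to whether $m\ell\le1$ or not. The Cauchy--Schwarz inequality and $\E[1/m]\le2/h$ give $\lambda\le\sqrt{2I'/(nh)}+I'/n$.

After standardisation, Theorem \ref{main} applies to $P_0*L$ and $P_0$. By \eqref{onejump} the score is $S=\E[\sum_j(\ell_1(\xi_j)-\lambda)\,|\,\zeta]$ with $\ell_1=\int e_y\,\Pi_2(dy)\le2\ell$. Use \eqref{variance} for $\ell_1\mathbf 1_{m\ell\le1}$ and the triangle inequality for the remainder. This gives $\E|S|\lesssim\sqrt{I'}+I'$, and (i) follows from Theorem \ref{main}(a),(b).

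For the converse put $\tilde S=\sum_j(\ell(\xi_j)-\lambda)$ and $\tilde\delta=\E|\tilde S|$. The even part of $S$ is $\E[\tilde S|\zeta]$. Moreover $\E|e_y(\xi_j)-\E[e_y(\xi_j)|\zeta]|\le|y|\Var(\omega_j)^{1/2}$. With \eqref{second} we get
\begin{equation}\label{boundary}
\delta\ge\tilde\delta-h\int|y|\,\Pi_2(dy)=\tilde\delta-O(\sqrt{h\lambda}).
\end{equation}
We claim that for every finite measure $\Pi_2$ with $h\lambda\le1/8$,
\begin{equation}\label{lower}
\tilde\delta\gtrsim\frac{(I'-8nh\lambda^2)_+}{1+I'+nh\lambda^2}.
\end{equation}
Then (iii) follows from \eqref{boundary} and Theorem \ref{main}(a). For (ii), choose $t$ such that the value of $I'$ for $t\Pi_2$ equals one. We have $t\le(I')^{-1/2}\to0$, and \eqref{lower} for $t\Pi_2$ gives $t\tilde\delta\gtrsim1$. So $\delta\to\infty$, and Theorem \ref{main}(c) applies.

To prove \eqref{lower} we use \eqref{entropy} with a tilted Markov chain. Let $\mathcal P$ be the transition operator of $(\xi_j)$ and $\mathcal E(F)=\E[F(F-\mathcal PF)]$ its Dirichlet form. Put $f=1\wedge m\ell$ and $w=1-f$. Since $m\le2h$,
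\[ c_w:=\E[w\,\mathcal Pw]\ge1-2\E f\ge1-4h\lambda\ge\tfrac12. \]
Let $Q$ be the law of $n$ consecutive states of the chain with kernel $\mathcal P(z,dz')w(z')/\mathcal Pw(z)$, started from its reversible law $\pi=c_w^{-1}w\,\mathcal Pw\cdot N(0,1)$. Since $\mathcal Pw\le1$, we have $\pi\ell\le c_w^{-1}(\lambda-I'/n)$, and thus
\[ -Q\tilde S\ge I'-8nh\lambda^2. \]
By Jensen's inequality, the divergence of $Q$ from the law of $(\xi_1,\dots,\xi_n)$ is at most
\[ \log2+(n-1)\,\pi\Big(\log\frac w{\mathcal Pw}\Big)\le\log2+n\log\frac{\E w^2}{c_w}\le\log2+2n\,\mathcal E(f). \]
As $\tilde S$ is a centred convex function of a Gaussian vector, \eqref{lower} follows from \eqref{entropy} once we show $n\mathcal E(f)\lesssim I'+nh\lambda^2$.

The Hermite expansion gives $\mathcal E(F)\le\min(\E F^2,\frac2h\E(F')^2)$. Splitting the integral defining $\ell$ at $|y|=4|z|$ gives $|\ell'(z)|\le4|z|\ell(z)+\lambda$. Since $|m'|\le m$, it follows that $|f'|\le(1+4|z|)f+2h\lambda$ almost everywhere. Take a $1$-Lipschitz function $\chi$ with $\mathbf 1_{|z|\le\sqrt h}\le\chi\le\mathbf 1_{|z|\le2\sqrt h}$. We have $m\le2$ where $\chi<1$, and $(1+z^2)/h\le6/m$ where $\chi>0$. The first bound on $\mathcal E$ for $f(1-\chi)$ and the second for $f\chi$ yield
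\[ \mathcal E(f)\lesssim\E[f^2/m]+h\lambda^2\le I'/n+h\lambda^2.\qedhere \]
\end{proof}

\begin{lemma}[Small jumps]\label{small}
We have $\TV(P_1,P_0)\lesssim\sqrt{nh}\,\bar k$. If $\sqrt{nh}\,\bar k=O(1)$, then $P_0$ and $P_1$ are mutually contiguous.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $P_t$ be the law with mean $\mu\mathbf 1$, Brownian variance $v_t=v-t(v-v_0)$ per interval and the small jumps at $t$ times their intensity. Let $\xi_j$ and $\zeta$ now be built from $v_t$, and put $h_t=h(v_t)$ and $y_t=ys/s(v_t)$. Then $|y_t|\le1$ on the support of $\Pi_1$.

For a test $f$ put $q(t)=P_tf$. As in \eqref{flux}, Fourier transforms and \eqref{onejump} give
\[ q'(t)=\E\Big[f_t(\zeta)\sum_{j=1}^n\Lambda_t(\xi_j)\Big],\qquad
\Lambda_t(z)=\int\Big(e_{y_t}(z)-1-y_tz-\frac{y_t^2}2(z^2-1)\Big)\Pi_1(dy). \]
Here $f_t\in[0,1]$ is $f$ averaged over the jumps, so that $\E f_t(\zeta)=q(t)$. We have $\E\Lambda_t(\xi)=0$, and Taylor's formula gives $|\Lambda_t(z)|\lesssim\bar k\,e^{2|z|}$. The first assertion follows from \eqref{variance}.

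Now let $\sqrt{nh}\,\bar k=O(1)$, and let $F$ be the centred version of $\Lambda_t\mathbf 1_{h_t|\Lambda_t|\le1}$. Then
\[ n\E|\Lambda_t-F|\le2nh_t^2\,\E|\Lambda_t|^3=O(N^{-1/2}). \]
By \cite[Theorem 1]{CDP}, jointly Gaussian standard variables with covariance matrix at most $p\,\mathrm{Id}$ satisfy $\E\prod_jg_j(\xi_j)\le\prod_j(\E g_j(\xi)^p)^{1/p}$ for $g_j\ge0$. Here $p=h_t$ is admissible. As $|h_tF|\le2$, we obtain
\[ \E\exp\Big(\pm\sum_jF(\xi_j)\Big)\le\exp(Cnh_t\,\E\Lambda_t^2)=O(1). \]
Truncating $|\sum_jF(\xi_j)|$ at $\log(1/q)$ gives $|q'|=O(q\log(e/q)+N^{-1/2})$, uniformly in $t$ and $f$. Hence $\log\log\big(2e/(q+N^{-1/2})\big)$ has a bounded derivative. So $q(0)\to0$ if and only if $q(1)\to0$.
\end{proof}

\subsection{Test construction and properties}

To deal with the nuisance parameters we apply the empirical characteristic function, as in \cite{Reiss}, to pre-averaged increments \cite{JLMPV}. Put $p=\lceil h\rceil$, $a_l=\min(l,2p-l)/p$ and
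\[ U_j=\frac1s\sum_{l=1}^{2p-1}a_l\,(D_{2p(j-1)+l}-\mu),\qquad j=1,\dots,N',\quad N'=\lfloor n/(2p)\rfloor\asymp N. \]
These variables are i.i.d. Let $\varphi$ be their characteristic function under $P$, and $\tilde\varphi$ the one under $P'=N(\mu'\mathbf 1,\Sigma_w)\in H_0$. We write $\|\cdot\|$ for the norm of $L^2[0,2]$.

\begin{lemma}\label{ecf}
If $\eta=\|\varphi-\tilde\varphi\|$ is below a constant depending on $K$, then $h(\bar k+\lambda)\lesssim\eta$ and $\KL(P'|P_0)\lesssim N\eta^2$.
\end{lemma}

\begin{proof}
We have $A_j:=\sum_la_l^j\asymp h$ for $1\le j\le4$. The noise contributes the variance $\alpha=2\tau^2/(ps^2)\le1/2$ to $U_1$. The exponents of $\varphi$ and $\tilde\varphi$ are
\begin{align*}
\Psi(u)&=-\frac{u^2}2\Big(\alpha+\frac{A_2v_0}{s^2}\Big)+\sum_l\int(e^{iua_ly}-1-iua_ly)\,\Pi_1(dy)+\sum_l\int(e^{iua_ly}-1)\,\Pi_2(dy),\\
\tilde\Psi(u)&=iu\,\frac{A_1(\mu'-\mu)}s-\frac{u^2}2\Big(\alpha+\frac{A_2w}{s^2}\Big).
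\end{align*}
By \eqref{second}, $|\varphi|\gtrsim1$ on $[0,2]$. For small $\eta$ the variance belonging to $\tilde\varphi$ is thus bounded, and $|\tilde\varphi|\gtrsim1$ on $[0,2]$ too. Hence $\|\operatorname{Re}(\Psi-\tilde\Psi)\|\lesssim\eta$. Now
\[ \operatorname{Re}\big(\Psi(2u)-4\Psi(u)\big)=2\sum_l\int\big(1-\cos(ua_ly)\big)^2\,(\Pi_1+\Pi_2)(dy), \]
and the same expression vanishes for $\tilde\Psi$. Integrate over $u\in[0,1]$, using $\int_0^1(1-\cos ux)^2du\asymp x^4\wedge1$. Since $|y|\gtrsim1$ on the support of $\Pi_2$, this gives $h(k_4+\lambda)\lesssim\eta$.

Taylor's formula now yields, on $[0,2]$,
\[ \Psi(u)-\tilde\Psi(u)=-iu\theta_1+u^2\theta_2-iu^3\theta_3+O(\eta) \]
with $\theta_1=A_1(\mu'-\mu)/s$, $\theta_2=A_2(w-v)/(2s^2)$ and $\theta_3=A_3k_3/6$. The real part gives $|\theta_2|\lesssim\eta$, and then $\|e^{-i(u\theta_1+u^3\theta_3)}-1\|\lesssim\eta$. Since $|\theta_3|\lesssim h\sqrt{k_2k_4}\lesssim\sqrt\eta$ is small, so is $\theta_1$. Linear independence of $u$ and $u^3$ then gives $|\theta_1|+|\theta_3|\lesssim\eta$.

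Thus $h|k_3|\lesssim\eta$, $(\mu'-\mu)^2\lesssim\eta^2v/h$ and $|w-v|\lesssim\eta v$. From $\Sigma_v\ge v\,\mathrm{Id}$ and $\tr\Sigma_v^{-1}\le n/s^2$ we conclude
\[ \KL(P'|P_0)\lesssim\frac{n(\mu'-\mu)^2}v+(w-v)^2\tr\Sigma_v^{-2}\lesssim N\eta^2.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{levy}]
(a) Convolution preserves contiguity. If $I$ is bounded along a subsequence, Lemmas \ref{large}(i) and \ref{small} give $P_0\lhd P_0*L\lhd P_1*L=P$ along it. Then no consistent test exists.

Let $I\to\infty$. We show that the smallest sum of the two error probabilities tends to zero. For this we may pass to subsequences along which $\sqrt{nh}(\bar k+\lambda)=\sqrt N\,h(\bar k+\lambda)$ either tends to infinity or is bounded.

The empirical characteristic function $\hat\varphi$ of the $U_j$ has mean squared error at most $2/N'$ in $L^2[0,2]$. Fix $r>0$ and put $B=\{\|\hat\varphi-\varphi\|\le r/\sqrt{N'}\}$. Call $P'\in H_0$ \emph{close} if $\|\tilde\varphi-\varphi\|\le2r/\sqrt{N'}$. Then $P(B^c)\le2/r^2$, and $P'(B)\le2/r^2$ unless $P'$ is close.

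In the first case no $P'$ is close for large $n$, by Lemma \ref{ecf}, and we reject on $B$.

In the second case $I'\to\infty$. Lemma \ref{large}(ii) provides events $B'$ with $P_0(B')\to0$ and $(P_0*L)(B')\to1$. By Lemma \ref{small}, $P\lhd P_0*L$, so that $P(B')\to1$. By Lemma \ref{ecf}, $\KL(P'|P_0)$ is uniformly bounded over close $P'$. Hence $P'(B')\to0$ uniformly over these laws, and we reject on $B\cap B'$.

In both cases the errors sum to at most $4/r^2+o(1)$, and $r$ was arbitrary.

(b) If $I\to0$, then $\TV(P,P_0)\le\TV(P_1,P_0)+\TV(P_0*L,P_0)\to0$ by Lemmas \ref{large}(i) and \ref{small}.

Conversely, let $\TV(P,P')\to0$ for some sequence $P'\in H_0$. As the $U_j$ are i.i.d., the Hellinger distance between the two laws of $U_1$ is $o(N^{-1/2})$. Hence $\|\varphi-\tilde\varphi\|=o(N^{-1/2})$. Lemma \ref{ecf} gives $\sqrt{nh}(\bar k+\lambda)\to0$ and $\TV(P',P_0)\to0$. With Lemma \ref{small},
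\[ \TV(P_0*L,P_0)\le\TV(P_0,P_1)+\TV(P,P')+\TV(P',P_0)\to0, \]
and Lemma \ref{large}(iii) yields $I'\to0$.
\end{proof}

\subsection{Discussion and extensions}

Let $\sigma\asymp1$. If all jumps are small and $\nu$ is symmetric, then $I=nhk_4^2$. Such jumps can be detected consistently if and only if $r_n^{-1}\int x^4\nu(dx)\to\infty$, where
\[ r_n=\Delta^{1/4}(\Delta+\tau^2)^{3/4}\,n^{-1/2}. \]
For $\Delta=1/n$ this is of order $n^{-3/2}$ without noise and $n^{-3/4}$ for $\tau=1$. The much larger minimax rate $(n\Delta)^{-1/2}$ found in \cite{Reiss} for the same functional is caused by rare large jumps.

Next take jumps of size $\pm s\sqrt{2r\log N}$ whose expected total number is $N^{1-\beta}$, with $\beta\in(\frac12,1)$. Laplace's method in \eqref{info} shows that they are detectable above and undetectable below the curve
\[ r=\beta-\tfrac12\quad(\beta\le\tfrac34),\qquad r=\big(1-\sqrt{1-\beta}\big)^2\quad(\beta>\tfrac34). \]
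So the sparse detection boundary of Ingster \cite{Ingster} and Donoho and Jin \cite{DJ} holds at every frequency and noise level, in the units $s$ and $N$. General criteria for i.i.d.\ sparse mixtures with a known null law are given in \cite{CW,DiJa}, and for $\tau=0$ the quantity $I'$ is a truncated moment of the kind familiar from that theory. Multiplying the data by the precision matrix also underlies the test of Hall and Jin \cite{HJ}. The weight $m(z)$ is specific to observation noise. It can be read as the length of an excursion of $(\xi_j)$ above the level $z$.

The closest result for L\'evy processes is due to Carpentier, Duval and Mariucci \cite{CDM}. For $\tau=0$ and bounded jumps they bound the distance to the Gaussian family from both sides by the third and fourth cumulants and the intensity of larger jumps. Their cumulant terms correspond to the first summand in \eqref{info}. The jump sizes at which their two bounds are cut off differ by a logarithmic factor, and the second example shows that such a factor can change $I$ by a power of $N$. Theorem \ref{levy} has no such gap and allows for noise. On the other hand, \cite{CDM} covers $\sigma=0$ under a decay condition on the characteristic function, a case excluded by \eqref{share}.

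Stationarity was used to separate the small jumps from a change in volatility. For a general scheme one would subtract a quadratic form from the score, and this destroys its convexity.

\begin{problem}
In the setting of Theorem \ref{main}, find a dimension-free two-sided bound for the distance between $P$ and the set of all Gaussian laws on $\R^d$.
\end{problem}

\begin{thebibliography}{99}\small
\bibitem{AJ} Y. A\"it-Sahalia and J. Jacod. Testing for jumps in a discretely observed process. \emph{Ann. Statist.} 37 (2009).
\bibitem{AJL} Y. A\"it-Sahalia, J. Jacod and J. Li. Testing for jumps in noisy high frequency data. \emph{J. Econometrics} 168 (2012).
\bibitem{BNS} O. E. Barndorff-Nielsen and N. Shephard. Econometrics of testing for jumps in financial economics using bipower variation. \emph{J. Financ. Econom.} 4 (2006).
\bibitem{CW} T. T. Cai and Y. Wu. Optimal detection for sparse mixtures. arXiv:1211.2265.
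\bibitem{CDM} A. Carpentier, C. Duval and E. Mariucci. Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57 (2021).
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280 (2015).
\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\bibitem{DiJa} M. Ditzhaus and A. Janssen. Detectability of nonparametric signals: higher criticism versus likelihood ratio. arXiv:1709.07264.
\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32 (2004).
\bibitem{Ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53 (1983).
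\bibitem{HJ} P. Hall and J. Jin. Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38 (2010).
\bibitem{Harge} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130 (2004).
\bibitem{Ingster} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6 (1997).
\bibitem{JLMPV} J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{Kanter} M. Kanter. Probability inequalities for convex sets and multidimensional concentration functions. \emph{J. Multivariate Anal.} 6 (1976).
\bibitem{KS} K. Kitada and H. Sato. On the absolute continuity of infinite product measure and its convolution. \emph{Probab. Theory Related Fields} 81 (1989).
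\bibitem{LM} S. S. Lee and P. A. Mykland. Jumps in equilibrium prices and market microstructure noise. \emph{J. Econometrics} 168 (2012).
\bibitem{MF} H. Ma and L. Feng. Adaptive test for jump. arXiv:2605.20828.
\bibitem{MaRe} E. Mariucci and M. Rei{\ss}. Wasserstein and total variation distance between marginals of L\'evy processes. \emph{Electron. J. Stat.} 12 (2018).
\bibitem{MR} L. Mattner and B. Roos. A shorter proof of Kanter's Bessel function concentration bound. arXiv:math/0603522.
\bibitem{PV} G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46 (2018).
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973).
\bibitem{Reiss} M. Rei{\ss}. Testing the characteristics of a L\'evy process. \emph{Stochastic Process. Appl.} 123 (2013). arXiv:1304.0877.
\end{thebibliography}
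\end{document}
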